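\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{cite}

\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\vv{{\mathbf v}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\cS{{\mathcal S}}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ALG}{\textbf{ALG}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\law}{law}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}
\title{A Sample-Optimal MCMC Method for Lattice Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sampling from the distribution on $\Z^d$ proportional to $e^{-\varphi}$, given a routine \ALG{} that samples from the density on $\R^d$ proportional to $e^{-\varphi}$. Let $Z$ and $K$ be the two normalizing constants. When $\nabla\varphi$ is $L$-Lipschitz, George and Kashyap obtained a uniformly ergodic chain with rate $(Z/K)e^{-dL/8}$. Under a weaker hypothesis, we give a chain with rate $e^{-1}(Z/K)b(L)^{-d}$, where $b(L)$ is a one-dimensional extremal constant. It satisfies $\log b(L)\sim L/32$ for small $L$ and $b(L)\sim\sqrt{L/(2\pi)}$ for large $L$. A variant returns exact samples. We prove that no algorithm does better: for every target with Lipschitz constant below $L$, a sampler that is exact on the whole class needs $(K/Z)b(L)^d$ calls to \ALG{} on average. This determines the minimax number of calls exactly, for all $d$ and $L$. For $L\le1$, a total cost exponential in $dL$ remains necessary for strongly convex $\varphi$ of any fixed condition number greater than one. Higher smoothness, in contrast, removes the barrier. For potentials analytic on the length scale $L^{-1/2}$, the same chain mixes in $O(1)$ iterations once this scale is of order $\log d$, where the earlier bound needs order $\sqrt d$.
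\end{abstract}

\section{Introduction}\label{intro}
A probability density on $\R^d$ induces a distribution on a lattice if we evaluate it at the lattice points and normalize. Samples from such \textit{lattice distributions} are needed in cryptography \cite{GPV}, channel coding \cite{LB} and secure relaying \cite{VKT}. Most known samplers are designed for the Gaussian case. They include Klein's algorithm \cite{Klein,GPV}, its corrections by rejection \cite{BLPRS} and by a Metropolis step \cite{WL}, Peikert's convolution sampler \cite{Peikert}, and Barvinok's algorithm for well-conditioned quadratic forms \cite{Barvinok}. All of these rely on the potential being quadratic.

The general case was taken up by George and Kashyap \cite{GK}. After a change of basis, the target is $P_{\Z^d}=e^{-\varphi}/Z$ on $\Z^d$, and they assume a routine \ALG{} that samples from the density $\pi=e^{-\varphi}/K$ on $\R^d$. Their algorithm, Independent Metropolis-Hastings with Rounding (IMHR), calls \ALG{} once per iteration. Their main result \cite[Prop.~1]{GK} states that if $\nabla\varphi$ is $L$-Lipschitz, the total variation error after $t$ iterations is at most $(1-\delta_0)^t$, where
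\begin{equation}\label{old}
\delta_0=\frac ZK\,e^{-dL/8}.
\end{equation}
We know of no later improvement in this generality.

This paper finds the best constant that can replace $e^{L/8}$ in (\ref{old}). Let $a(L)$ and $b(L)$ be the infimum and supremum of $Z/K$ over one-dimensional potentials with $L$-Lipschitz derivative. Our algorithm draws a point from $\pi$, rounds its coordinates one at a time while accumulating an importance weight, and uses that weight in a Metropolis-Hastings step. An iteration takes one call to \ALG{} and $O(d^2\sqrt{\log(6d)})$ evaluations of $\varphi$ and of its partial derivatives. We prove the following.
\begin{itemize}
\item The chain is uniformly ergodic with rate
\begin{equation}\label{new}
\delta=e^{-1}\frac ZK\,b(L)^{-d},
\end{equation}
and smoothness is needed only along coordinate lines (Proposition~\ref{main}). We have $b(L)\le e^{L/24}$ for every $L$. For small $L$, the exponent $dL/8$ is divided by four. For large $L$, the factor $e^{L/8}$ becomes $\sqrt{L/(2\pi)}$, up to a factor tending to one.
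\item The quantity $(K/Z)b(L)^d$ is the optimal number of calls to \ALG{}, target by target and among all algorithms (Proposition~\ref{lower}). The minimax number of calls for exact sampling equals $(b(L)/a(L))^d$ (Corollary~\ref{minimax}).
\item Strong convexity does not remove the exponential dependence on $dL$, however close the condition number is to one (Proposition~\ref{convex}).
\item Under bounds on the derivatives up to order $k$, the same chain has rate at least $\exp(-2-21d(k\sqrt L)^k)$ (Proposition~\ref{smoother}).
\end{itemize}

Several ingredients come from earlier work. Randomized rounding of continuous samples was used by Kannan and Vempala \cite{KV} for polytopes and by Peikert \cite{Peikert} for Gaussians. The closest precedent for our chain is that of Wang and Ling \cite{WL}, who correct Klein's coordinate-wise proposal by a product of one-dimensional normalizing constants. Our weights are formed as in annealed importance sampling \cite{Neal} and are kept in the state as in pseudo-marginal methods \cite{AR}. The Gaussian auxiliary variable is that of the proximal sampler \cite{LST}. The lower bounds use the familiar idea of hiding mass where the sampler rarely looks, as in \cite{BP} for rejection sampling and in \cite{HZ} for non-log-concave densities. Our contribution is a rounding step that attains $b(L)$ from finitely many evaluations, together with the potentials that prove the lower bounds.

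\subsection{Organization of the Paper}
Section~\ref{prelim} fixes the setting and describes $a(L)$ and $b(L)$. Section~\ref{algo} gives the algorithm, its convergence analysis, and the effect of errors in \ALG. Section~\ref{lowersec} contains the lower bounds, and Section~\ref{disc} compares the method with earlier ones. The appendices prove two one-dimensional estimates.

\section{Preliminaries}\label{prelim}
\subsection{Notations}
We write $\wedge$ for the minimum, $\norm{\cdot}$ for the Euclidean or operator norm, and $\norm{\mu-\nu}_{TV}=\sup_A|\mu(A)-\nu(A)|$. Logarithms are natural. In the constant $2\pi$, the letter $\pi$ has its numerical meaning. A function is \textit{$L$-smooth} if its gradient is $L$-Lipschitz, and throughout $L>0$. Bounds on second derivatives of such functions are meant almost everywhere.

\subsection{Lattice Distributions}
Let $f$ be a positive continuous density and let $\Lambda=\B{B}\Z^d$ with $\B{B}$ invertible. Put $\varphi(\x)=-\log f(\B{B}\x)$, up to an additive constant, and
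\begin{equation*}
Z=\sum_{\z\in\Z^d}e^{-\varphi(\z)},\qquad K=\int_{\R^d}e^{-\varphi(\x)}d\x .
\end{equation*}
If $\z$ has law $P_{\Z^d}=e^{-\varphi}/Z$, then $\B{B}\z$ has the law that $f$ induces on $\Lambda$, so we work on $\Z^d$. A \textit{potential} is a continuous $\varphi$ with $K<\infty$. The routine \ALG{} is \textit{ideal} if its calls return independent samples from $\pi=e^{-\varphi}/K$.

\begin{definition}
A potential is \textit{coordinate-wise $L$-smooth} if its restriction to every line parallel to a coordinate axis is $L$-smooth.
\end{definition}
This is weaker than the $L$-smoothness assumed in \cite{GK}. If $-\log f$ is $1$-smooth, we may take $L$ to be the largest squared column norm of $\B{B}$, which can be smaller than $\norm{\B{B}}^2$ by a factor of order $d$.

\subsection{Sums and integrals on the line}
\begin{definition}
Let $\cS_L$ be the set of $L$-smooth $\psi:\R\to\R$ with $\int e^{-\psi}<\infty$. Put
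\begin{gather*}
r(\psi)=\frac{\sum_{n\in\Z}e^{-\psi(n)}}{\int_\R e^{-\psi(t)}dt},\\
a(L)=\inf_{\psi\in\cS_L}r(\psi),\qquad b(L)=\sup_{\psi\in\cS_L}r(\psi).
\end{gather*}
\end{definition}

The next proposition is proved in Appendix~\ref{appA}.

\begin{prop}\label{const}
Let $c(L)=\int_{-1/2}^{1/2}e^{-Lu^2/2}du$.
\begin{enumerate}
\item[(i)] For every $L$,
\begin{equation*}
\frac{e^{-L/8}}{c(L)}\le a(L)\le1\le b(L)\le\frac1{c(L)}\le e^{L/24}.
\end{equation*}
For any $L$-smooth $\psi$, the sum and the integral of $e^{-\psi}$ are both finite or both infinite.
\item[(ii)] We have $\frac12e^{L/8}\le b(L)/a(L)\le e^{L/8}$. As $L\to\infty$, $b(L)\sim\sqrt{L/(2\pi)}$.
\item[(iii)] As $L\to0$,
\begin{align*}
b(L)&=1+L/32+O(L^{3/2}),\\
a(L)&=1-L/(18\sqrt3)+O(L^{3/2}).
\end{align*}
\end{enumerate}
\end{prop}

Replacing integrals by sums one coordinate at a time, with Tonelli's theorem, gives
\begin{equation}\label{ZK}
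a(L)^d\le Z/K\le b(L)^d
\end{equation}
for every coordinate-wise $L$-smooth potential.

We need two more facts. Let $\E_\psi$ denote expectation under the density proportional to $e^{-\psi}$. For $\psi\in\cS_L$ and $s\in\R$, smoothness gives $e^{-\psi(t)+s\psi'(t)}\le e^{Ls^2/2}e^{-\psi(t-s)}$. Integrating over $t$,
\begin{equation}\label{mgf}
\E_\psi\, e^{s\psi'}\le e^{Ls^2/2}.
\end{equation}
The second fact is the Euler-Maclaurin formula. Let $k\ge2$, let $g^{(k-1)}$ be absolutely continuous, and let $g,g',\ldots,g^{(k)}$ be integrable. Then
\begin{equation}\label{EM}
\sum_{n\in\Z}g(n)-\int g=\frac{(-1)^{k+1}}{k!}\int B_k(\{t\})g^{(k)}(t)dt .
\end{equation}
Here $\{t\}$ is the fractional part, and the Bernoulli polynomial $B_k$ satisfies $|B_k|/k!\le4(2\pi)^{-k}$ on $[0,1]$.

\subsection{Convergence to stationarity}
We establish uniform ergodicity through the following criterion, and we call $\delta$ the \textit{rate}.

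\begin{theorem}\label{doeblin}
(\cite[Theorem~8]{RR}) Let a kernel $P$ have stationary law $\Pi$. If there is a probability measure $\nu$ with $P(\xi,\cdot)\ge\delta\nu$ for every state $\xi$, then $\norm{P^t(\xi,\cdot)-\Pi}_{TV}\le(1-\delta)^t$ for all $\xi$ and $t$.
\end{theorem}

\section{Independent Metropolis-Hastings with Sequential Rounding (IMHSR)}\label{algo}
A better rate than (\ref{old}) requires a different chain. IMHR proposes from $\pi$ and targets a piecewise sigmoidal density $\bar\pi$, so it leaves a state $\x$ with probability at most $\pi(\x)/\bar\pi(\x)$. For $\varphi(\x)=L\norm{\x}^2/2$, this ratio is $(Z/K)e^{-L\norm{\x}^2/2}$ inside $[-\frac12,\frac12]^d$, and it tends to $\delta_0$ at the corners. The loss comes from comparing two densities point by point. We instead compare the sum and the integral of $e^{-\varphi}$ along a stretch of a coordinate line, so that the loss per coordinate is a ratio of the form $r(\psi)$.

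Fix a precision $\zeta\in(0,1]$. The choice $\zeta=1/d$ gives (\ref{new}). Set
\begin{gather*}
\ell=\max(L,\zeta),\qquad h=\sqrt{\zeta/\ell},\\
m=\left\lceil\zeta^{-1}\sqrt{2\log(6/\zeta)}\right\rceil,\qquad T=mh .
\end{gather*}
Let $w$ be the centered Gaussian density of variance $1/(\zeta\ell)$, and let $p=\int_{-T}^Tw$. Since $\zeta\ell T^2\ge2\log(6/\zeta)$, we have
\begin{equation}\label{pT}
p\ge1-\zeta/6\ge e^{-\zeta/5},\qquad T\ge\ell^{-1/2}.
\end{equation}

Given an $L$-smooth $\psi:\R\to\R$ and $x\in\R$, the step $\textsc{Round}(\psi,x)$ returns an integer $z$ and a weight $\omega$ as follows.
\begin{enumerate}
\item Draw $y$ from the density $w(\cdot-x)$.
\item For $t\in\R$, let $v=v(t)$ be the nearest point of the grid $\{y+jh:j\in\Z,\ |j|\le2m\}$, and define
\begin{equation*}
U_y(t)=\psi(v)+\psi'(v)(t-v)+\tfrac\ell2(t-v)^2 .
\end{equation*}
\item With $n$ ranging over the integers, compute
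\begin{align*}
J_y&=\int_\R e^{-U_y(t)}w(t-y)dt,\\
S_y&=\sum_{|n-y|\le T}e^{-\psi(n)}w(n-y).
\end{align*}
\item Draw $z$ among the integers with $|z-y|\le T$, with probability $e^{-\psi(z)}w(z-y)/S_y$. If there is none, put $z=0$. Return $z$ and
\begin{equation*}
\omega=e^{\psi(x)-U_y(x)}\frac{S_y}{pJ_y}.
\end{equation*}
\end{enumerate}
The integral $J_y$ is a sum of $4m+1$ Gaussian integrals over intervals. Since $h\le1$, the sum $S_y$ has at most $2m+1$ terms. The step therefore takes $O(m)$ evaluations of $\psi$, $\psi'$, elementary functions and the normal distribution function, whatever the value of $L$. Algorithm~\ref{IMHSR} applies it to each coordinate in turn.

\begin{algorithm}
\SetAlgoLined
\KwIn{$\varphi$, its partial derivatives, $L$, $\zeta$, $\z_0\in\Z^d$}
\KwOut{Points $\z_1,\z_2,\ldots$ of $\Z^d$}
$W_0\leftarrow0$\;
\For{$t=1,2,\ldots$}{
Draw $\x$ using \ALG{} and set $W\leftarrow1$\;
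\For{$i=1,\ldots,d$}{
Let $\psi(s)=\varphi(x_1,\ldots,x_{i-1},s,x_{i+1},\ldots,x_d)$\;
$(x_i,\omega)\leftarrow\textsc{Round}(\psi,x_i)$\;
$W\leftarrow\omega W$\;
}
Draw $u$ uniformly from $[0,1]$\;
\eIf{$uW_{t-1}\le W$}{$(\z_t,W_t)\leftarrow(\x,W)$\;}{$(\z_t,W_t)\leftarrow(\z_{t-1},W_{t-1})$\;}
}
\caption{IMHSR Algorithm}\label{IMHSR}
\end{algorithm}

\subsection{Convergence analysis of Algorithm~\ref{IMHSR}}
Until Section~\ref{nonideal}, \ALG{} is ideal. The first lemma says that the Gaussian window $w$ hardly increases the extremal ratio. It is proved in Appendix~\ref{appB}.

\begin{lemma}\label{window}
Let $\psi\in\cS_\ell$, $\zeta\in(0,1]$, $y\in\R$ and $V(t)=\psi(t)+\zeta\ell(t-y)^2/2$. Then $r(V)\le\sqrt{1+\zeta}\,b(\ell)$.
\end{lemma}

\begin{lemma}\label{round}
Let $\psi$ be $L$-smooth and let $(z,\omega)$ be the result of the rounding step at $x$. Then $\omega\le e^\zeta b(L)$ always, and for each $n\in\Z$,
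\begin{equation}\label{unbiased}
\int_\R e^{-\psi(x)}\,\E[\omega\,\B{1}_{z=n}\mid x]\,dx=e^{-\psi(n)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The factors $e^{\psi(x)}$ and $S_y$ cancel on the left side of (\ref{unbiased}), which leaves
\begin{equation*}
\int_{n-T}^{n+T}\frac{e^{-\psi(n)}w(n-y)}{pJ_y}\int_\R e^{-U_y(x)}w(y-x)\,dx\,dy .
\end{equation*}
The inner integral is $J_y$, and the definition of $p$ gives (\ref{unbiased}).

For the bound, fix $y$ and let $I=[y-2T,y+2T]$. Let $\hat\psi$ equal $\psi$ on $I$ and $U_y$ outside $I$. The endpoints of $I$ are the extreme grid points, so $\hat\psi$ is continuously differentiable with quadratic tails, and $\hat\psi\in\cS_\ell$. Smoothness gives $0\le U_y(t)-\psi(t)\le\ell(t-v)^2$, and $|t-v|\le h/2$ on $I$. Hence
\begin{equation*}
\psi\le U_y\le\hat\psi+\zeta/4\quad\text{on }\R .
\end{equation*}
Put $V(t)=\hat\psi(t)+\zeta\ell(t-y)^2/2$. The last display and (\ref{pT}) yield
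\begin{equation}\label{omega}
\omega\le e^{\zeta/5+\zeta/4}\,\frac{\sum_{|n-y|\le T}e^{-V(n)}}{\int e^{-V}} .
\end{equation}
Consequently,
\begin{equation*}
\omega\stackrel{(a)}\le e^{19\zeta/20}\,b(\ell)\stackrel{(b)}\le e^{19\zeta/20+\zeta/24}\,b(L)\le e^\zeta b(L).
\end{equation*}
Here $(a)$ is Lemma~\ref{window}. Step $(b)$ is trivial if $\ell=L$, and otherwise follows from $b(\zeta)\le e^{\zeta/24}$ and $b(L)\ge1$.
\end{IEEEproof}

We call the pair $(\x,W)$ at the end of the inner loop a \textit{proposal}. The following is our main upper bound.

\begin{prop}\label{main}
Let $\varphi$ be a coordinate-wise $L$-smooth potential. Put $\beta=e^\zeta b(L)$ and $\delta=(Z/K)\beta^{-d}$.
\begin{enumerate}
\item[(i)] The chain $(\z_t,W_t)$ on $\Z^d\times[0,\beta^d]$ is uniformly ergodic with rate $\delta$. From every initial state,
\begin{equation*}
\norm{\law(\z_t)-P_{\Z^d}}_{TV}\le(1-\delta)^t .
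\end{equation*}
\item[(ii)] Suppose instead that each proposal is accepted with probability $W/\beta^d$. The first accepted point has law exactly $P_{\Z^d}$, and the expected number of calls to \ALG{} is $1/\delta$.
\end{enumerate}
Both statements remain true if $\beta$ is any other upper bound on the weights $\omega$.
\end{prop}
\begin{IEEEproof}
Let $(\x^{(i)},W^{(i)})$ be the pair after $i$ coordinates have been rounded. Let $\lambda_i$ be the product of counting measure on $\Z^i$ and Lebesgue measure on $\R^{d-i}$. We claim that for measurable $F\ge0$,
\begin{equation}\label{induct}
\E\big[W^{(i)}F(\x^{(i)})\big]=\frac1K\int Fe^{-\varphi}d\lambda_i .
\end{equation}
For $i=0$, this says that $\x^{(0)}$ has density $\pi$. To pass from $i-1$ to $i$, apply the induction hypothesis to the function
\begin{equation*}
\x\mapsto\E\big[\omega F(\x^{(i)})\mid\x^{(i-1)}=\x\big].
\end{equation*}
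Then integrate over the $i$th coordinate with the others fixed, using (\ref{unbiased}). This proves the claim.

Let $Q$ be the law of a proposal. By (\ref{induct}) with $i=d$,
\begin{equation*}
\Pi(d\z,dW)=\frac KZ\,W\,Q(d\z,dW)
\end{equation*}
is a probability measure whose first marginal is $P_{\Z^d}$. Lemma~\ref{round} gives $W\le\beta^d$ for every proposal.

Let $\alpha(W,W')$ be the probability of accepting weight $W'$ when the current weight is $W$. Then $W\alpha(W,W')=W\wedge W'$ is symmetric, so $\Pi$ satisfies detailed balance. Also $\alpha(W,W')\ge W'/\beta^d$ on the state space. Thus the kernel $P$ of the chain satisfies
\begin{equation*}
P(\xi,d\z'dW')\ge\beta^{-d}W'Q(d\z',dW')=\delta\,\Pi(d\z',dW')
\end{equation*}
for every state $\xi$, and Theorem~\ref{doeblin} gives (i). In (ii), the trials are independent, and by (\ref{induct}) a trial accepts the point $\z$ with probability $\delta P_{\Z^d}(\z)$.
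\end{IEEEproof}

Algorithm~\ref{IMHSR} does not use the value of $b(L)$. The exact sampler in (ii) needs this constant or an upper bound on it, such as $1/c(L)$. Neither uses $Z$ or $K$.

\subsection{Faster convergence for smoother potentials}
The chain benefits from additional smoothness without being told about it and without evaluating higher derivatives.

\begin{prop}\label{smoother}
Let $k\ge2$. Suppose that the restriction $\psi$ of the potential $\varphi$ to every coordinate line is of class $C^k$, with
\begin{equation}\label{higher}
|\psi^{(j)}|\le\tfrac12\,j!\,L^{j/2},\qquad2\le j\le k .
\end{equation}
Then Algorithm~\ref{IMHSR} with $\zeta=1/d$ is uniformly ergodic with rate
\begin{equation*}
\delta\ge\exp\big(-2-21\,d\,(k\sqrt L)^k\big).
\end{equation*}
\end{prop}
\begin{IEEEproof}
The case $j=2$ of (\ref{higher}) gives coordinate-wise $L$-smoothness. If $L<1/d$, then Proposition~\ref{main}, (\ref{ZK}) and Proposition~\ref{const}(ii) give $\delta\ge e^{-1-dL/8}\ge e^{-2}$. So assume $L\ge1/d$, in which case $\ell=L$. Put $\eta=7(k\sqrt L)^k$.

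\textit{Bound on the weights}: Take $I$ and $V$ from the proof of Lemma~\ref{round}. Let $g=e^{-V}$ and $s=1/(2\sqrt L)$. In the interior of $I$, we have $|V^{(i)}|/i!\le L^{i/2}$ for $2\le i\le k$. For $j\le k$, the number $g^{(j)}(t)/(j!\,g(t))$ is the coefficient of $u^j$ in $\exp(-\sum_{i=1}^kV^{(i)}(t)u^i/i!)$. Replace each coefficient in the exponent by its absolute value and evaluate at $u=s$. This gives
\begin{equation*}
|g^{(j)}(t)|\le j!\,s^{-j}e^{s|V'(t)|+1/2}g(t).
\end{equation*}
Since $V\in\cS_{2L}$, (\ref{mgf}) gives $\E_Ve^{s|V'|}\le2e^{1/4}$. Therefore
\begin{equation*}
\int_I|g^{(j)}|\le2e^{3/4}(2k\sqrt L)^j\int_\R g,\qquad0\le j\le k .
\end{equation*}
Let $\chi$ be the indicator of $[y-\frac32T,y+\frac32T]$ convolved with $k$ copies of the uniform density on $[-\frac T{2k},\frac T{2k}]$. Then $0\le\chi\le1$, $\chi=1$ on $[y-T,y+T]$, and $\chi=0$ outside $I$. Its $(k-1)$th derivative is Lipschitz, and (\ref{pT}) gives $|\chi^{(j)}|\le(2k/T)^j\le(2k\sqrt L)^j$ for $j\le k$. By (\ref{EM}) and the Leibniz rule,
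\begin{align*}
\Big|\sum_n(\chi g)(n)-\int\chi g\Big|&\le\frac{8e^{3/4}(4k\sqrt L)^k}{(2\pi)^k}\int g\\
&\le\eta\int g .
\end{align*}
Now (\ref{omega}) gives $\omega\le e^\zeta(1+\eta)$. We may thus take $\beta=e^{\zeta+\eta}$ in Proposition~\ref{main}.

\textit{Bound on $Z/K$}: Let $\psi\in\cS_L$ satisfy (\ref{higher}). The same computation with $V=\psi$, $I=\R$ and $\chi=1$ gives $r(\psi)\ge1-\eta$. If $\eta\le\frac12$, this is at least $e^{-2\eta}$. If $\eta>\frac12$, then $L/8\le2\eta$, because either $L\le8$ or $\eta\ge L$. In that case, $r(\psi)\ge a(L)\ge e^{-L/8}\ge e^{-2\eta}$. As in (\ref{ZK}), it follows that $Z/K\ge e^{-2d\eta}$. Hence $\delta\ge e^{-1-3d\eta}$.
\end{IEEEproof}

\begin{corollary}\label{analytic}
Let $\varphi(\x)=F(\x/\sigma)$, where the potential $F$ satisfies $|\partial_i^jF|\le j!/2$ for all $i$ and all $j\ge2$. If $\sigma\ge e(\lceil\log d\rceil+3)$, then Algorithm~\ref{IMHSR} with $L=\sigma^{-2}$ and $\zeta=1/d$ has rate at least $e^{-4}$.
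\end{corollary}
\begin{IEEEproof}
For $k=\lceil\log d\rceil+3$, we have $21d(k\sqrt L)^k\le21e^{-3}<2$.
\end{IEEEproof}

For example, take $F(\x)=\frac14\x^T\B{A}\x+\frac12\sum_j\cos((\B{C}\x)_j)$, where $\B{A}$ is positive definite with diagonal entries at most one and the columns of $\B{C}$ have norm at most one. Such a potential need not be convex. For $\sigma$ of order $\log d$, the rate (\ref{old}) is $\exp(-\Theta(d/\log^2d))$, even for an isotropic Gaussian.

\subsection{Effect of errors in \ALG}\label{nonideal}
\begin{prop}\label{inexact}
Suppose that calls to \ALG{} return independent samples from a law $q$ with $\norm{q-\pi}_{TV}\le\gamma$. With $\varphi$ and $\delta$ as in Proposition~\ref{main} or Proposition~\ref{smoother},
\begin{equation*}
\norm{\law(\z_t)-P_{\Z^d}}_{TV}\le(1-\delta)^t+\gamma/\delta .
\end{equation*}
\end{prop}
\begin{IEEEproof}
We use the standard perturbation argument \cite{Mitrophanov}. The bounds on $\omega$ hold for every input point, so the perturbed kernel $\tilde P$ acts on the same state space as $P$. From each state, the two kernels differ by at most $\gamma$ in total variation. By the minorization, $P$ contracts total variation by the factor $1-\delta$. The identity
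\begin{equation*}
\tilde P^t-P^t=\sum_{j=0}^{t-1}\tilde P^{t-1-j}(\tilde P-P)P^j
\end{equation*}
then bounds the additional error by $\gamma\sum_j(1-\delta)^j\le\gamma/\delta$.
\end{IEEEproof}

The corresponding term in \cite[Prop.~2]{GK} is of order $\gamma/\delta_0^2$.

\section{Lower Bounds}\label{lowersec}
\begin{definition}
A \textit{sampler} is a randomized procedure that may evaluate $\varphi$ and $\nabla\varphi$ at points of its choice and may call an ideal \ALG. It knows $d$ and the class to which $\varphi$ belongs, and it halts almost surely with a point of $\Z^d$. It is \textit{$\epsilon$-accurate} on the class if, for every member, its output law is within $\epsilon$ of $P_{\Z^d}$ in total variation. We write $N$ for its number of calls to \ALG.
\end{definition}

In this section, $\mathbb P_\varphi$ and $\E_\varphi$ refer to a run of the sampler on $\varphi$. Both lower bounds rest on the following coupling.

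\begin{lemma}\label{couple}
Let two potentials $\varphi,\tilde\varphi$ in the class agree outside a closed set $E$, and let $\pi,\tilde\pi$ be their densities. Let $\mathcal H$ be the event that an evaluation point or the output lies in $E$. Then
\begin{equation*}
\mathbb P_{\tilde\varphi}(\text{output}\in E)\le\mathbb P_\varphi(\mathcal H)+\norm{\pi-\tilde\pi}_{TV}\,\E_\varphi N .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Give both runs the same internal randomness. Answer their $j$th calls to \ALG{} with a maximally coupled pair, independently for each $j$. The event that the run on $\varphi$ makes a $j$th call is independent of the $j$th pair. Hence this run uses an unequal pair with probability at most $\norm{\pi-\tilde\pi}_{TV}\sum_{j\ge1}\mathbb P_\varphi(N\ge j)$. If it uses no such pair and avoids $\mathcal H$, the two runs coincide and their output lies outside $E$.
\end{IEEEproof}

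\subsection{Optimality for each target}
The next result puts no limit on computation or on the number of evaluations.

\begin{prop}\label{lower}
Let $0\le\epsilon<1$, and let a sampler be $\epsilon$-accurate on the class of $L$-smooth potentials on $\R^d$. For every potential $\varphi$ that is $L_0$-smooth for some $L_0<L$,
\begin{equation*}
\E_\varphi N\ge(1-\sqrt\epsilon)^2\,\frac KZ\,b(L)^d .
\end{equation*}
\end{prop}
\begin{IEEEproof}
We add to $e^{-\varphi}$ a distant component whose ratio of sum to integral is nearly $b(L)^d$, while keeping the potential $L$-smooth.

\textit{Choice of the component}: Let $\psi\in\cS_L$ and $0<\theta<1$. The function $\psi_\theta(t)=\theta\psi(t)+(1-\theta)Lt^2/4$ is $\frac{1+\theta}2L$-smooth, and $e^{-\psi_\theta}\le e^{-\psi}+e^{-Lt^2/4}$. By dominated convergence,
\begin{equation}\label{slack}
r(\psi_\theta)\to r(\psi)\quad\text{as }\theta\to1 .
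\end{equation}
After increasing $L_0$ if necessary, it therefore suffices to fix $\psi\in\cS_{L_0}$ and prove
\begin{equation*}
\E_\varphi N\ge(1-\sqrt\epsilon)^2M,\qquad M=\frac KZ\,r(\psi)^d .
\end{equation*}
Fix $\lambda>0$. Let $G(\x)$ be $\sum_i\psi(x_i)$ plus the constant for which $\int e^{-G}=\lambda K$. Then $G$ is $L_0$-smooth and $\sum_{\z}e^{-G(\z)}=\lambda MZ$.

\textit{Flattening the tails}: Choose $0<\sigma\le L_0$ with $L_0+\sigma^2<L$, and let $q(\x)=\sigma\sqrt{1+\norm{\x}^2}$. This function is $\sigma$-smooth, and $\norm{\nabla q}\le\sigma$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For large $R$ and $F\in\{\varphi,G\}$, put
\begin{equation*}
\chi_R(\x)=\chi\Big(\frac{\log\norm{\x}}{\log R}\Big),\qquad F_R=\chi_RF+(1-\chi_R)q .
\end{equation*}
Thus $F_R=F$ for $\norm{\x}\le R$ and $F_R=q$ for $\norm{\x}\ge R^2$. In between, $\nabla^j\chi_R=O(\norm{\x}^{-j}/\log R)$ for $j=1,2$, while $F-q=O(\norm{\x}^2)$ and $\nabla(F-q)=O(\norm{\x})$. The product rule gives $\norm{\nabla^2F_R}\le L_R$, where $L_R=L_0+O(1/\log R)$. Take $R$ so large that $L_R+\sigma^2<L$. Since $e^{-F_R}\le e^{-F}+e^{-q}$, we also have $e^{-F_R}\to e^{-F}$ in both $L^1(\R^d)$ and $\ell^1(\Z^d)$ as $R\to\infty$.

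\textit{Joining the two parts}: For $\vv\in\Z^d$, define $\tilde\varphi$ by
\begin{equation}\label{join}
e^{-\tilde\varphi(\x)}=e^{-\varphi_R(\x)}+(1-\chi_R(\x))e^{-G_R(\x-\vv)} .
\end{equation}
It agrees with $\varphi$ outside $E=\{\norm{\x}\ge R\}$, and its gradient is locally Lipschitz. We claim that, for fixed $R$, it is $L$-smooth once $\norm{\vv}$ is large.

On $\{\norm{\x}\le R^2+1\}$, the second term of (\ref{join}) and its first two derivatives tend to zero uniformly as $\norm{\vv}\to\infty$. The first term is bounded below there, so $\norm{\nabla^2\tilde\varphi}\le L_R+o(1)$.

For $\norm{\x}>R^2$, let $s=s(\x)$ be the share of the second term in (\ref{join}), and write $G_{\vv}=G_R(\cdot-\vv)$ and $\B{g}=\nabla\varphi_R-\nabla G_{\vv}$. Then
\begin{equation*}
\nabla^2\tilde\varphi=(1-s)\nabla^2\varphi_R+s\nabla^2G_{\vv}-s(1-s)\B{g}\B{g}^T .
\end{equation*}
If $\norm{\x-\vv}>R^2$, then $\norm{\B{g}}\le2\sigma$, and the last term has norm at most $\sigma^2$. If $\norm{\x-\vv}\le R^2$, then $\B{g}$ is bounded independently of $\vv$ and $1-s\to0$ uniformly, so the last term is $o(1)$. This proves the claim.

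Choose $\vv=\vv(R)$ so large that the claim holds, that $\norm{\vv}\ge2R$, and that $\chi_Re^{-G_{\vv}}$ has sum and integral at most $1/R$. Then $e^{-\tilde\varphi}-e^{-\varphi}-e^{-G(\cdot-\vv)}$ tends to zero in $L^1$ and in $\ell^1$ as $R\to\infty$. The density $\tilde\pi$ and the lattice law $\tilde P_{\Z^d}$ of $\tilde\varphi$ therefore satisfy
\begin{gather*}
\norm{\pi-\tilde\pi}_{TV}\le\lambda+o(1),\\
\tilde P_{\Z^d}(E)\ge\frac{\lambda M}{1+\lambda M}-o(1).
\end{gather*}

\textit{Conclusion}: We may assume $\E_\varphi N<\infty$. The run on $\varphi$ does not depend on $R$, and it almost surely involves finitely many points. Hence $\mathbb P_\varphi(\mathcal H)\to0$ as $R\to\infty$. Accuracy on $\tilde\varphi$ and Lemma~\ref{couple} give
\begin{equation*}
\frac{\lambda M}{1+\lambda M}-\epsilon\le\lambda\,\E_\varphi N .
\end{equation*}
If $\epsilon>0$, take $\lambda M=\sqrt\epsilon/(1-\sqrt\epsilon)$. If $\epsilon=0$, let $\lambda\to0$.
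\end{IEEEproof}

\begin{corollary}\label{minimax}
For all $d\ge1$ and $L>0$,
\begin{equation*}
\inf\ \sup_\varphi\ \E_\varphi N=\left(\frac{b(L)}{a(L)}\right)^d,
\end{equation*}
where $\varphi$ ranges over the $L$-smooth potentials and the infimum is over samplers that are exact on this class. The value lies between $2^{-d}e^{dL/8}$ and $e^{dL/8}$. For small $L$, its logarithm is
\begin{equation*}
\Big(\frac1{32}+\frac1{18\sqrt3}+O(\sqrt L)\Big)dL .
\end{equation*}
Allowing error $\epsilon<1$ leaves it at least $(1-\sqrt\epsilon)^2$ times as large.
\end{corollary}
\begin{IEEEproof}
For the upper bound, use Proposition~\ref{main}(ii) and (\ref{ZK}), and let $\zeta\to0$. For the lower bound, apply Proposition~\ref{lower} to $\varphi(\x)=\sum_i\psi(x_i)$, for which $Z/K=r(\psi)^d$. By (\ref{slack}), we can take $r(\psi)$ arbitrarily close to $a(L)$ with a smoothness constant below $L$. The estimates come from Proposition~\ref{const}.
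\end{IEEEproof}

\subsection{Strongly convex potentials}
The potential (\ref{join}) has two distant wells, so one might expect convexity to remove the exponential cost. For well-conditioned convex $\varphi$, the density $\pi$ can be sampled in polynomial time \cite{DCWY}. For quadratic members of the class below, so can $P_{\Z^d}$ \cite{Barvinok}. We show that this does not extend to the whole class. The construction uses the following extension theorem, in the case where all prescribed gradients are zero.

\begin{theorem}\label{wells}
(Wells \cite{Wells}; see also \cite[Theorem~3.4]{ALM}) Let $S\subseteq\R^n$, and let $H:S\to\R$ satisfy $|H(\x)-H(\y)|\le\theta\norm{\x-\y}^2$ for all $\x,\y\in S$. Then $H$ has a $4\theta$-smooth extension to $\R^n$.
\end{theorem}

\begin{prop}\label{convex}
There are absolute constants $c_1,c_2>0$ with the following property. Let $0<L\le1$, $0<\alpha\le\frac12$ and $\alpha^3dL\ge c_1$. Suppose that a sampler is $\frac14$-accurate on the class of $L$-smooth, $(1-\alpha)L$-strongly convex potentials, and that it always makes at most $q$ evaluations and calls to \ALG{} in total. Then $q\ge\exp(c_2\alpha^3dL)$.
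\end{prop}
\begin{IEEEproof}
We first build a strongly convex potential whose lattice law has $2^k$ components. We then give one component, unknown to the sampler, most of the mass. Put
\begin{equation*}
\mu=\Big(1-\frac\alpha2\Big)L,\quad\theta=\frac{\alpha L}{16},\quad k=\Big\lfloor\frac{\alpha^3dL}{2^{20}}\Big\rfloor,\quad n=\Big\lfloor\frac dk\Big\rfloor .
\end{equation*}
For large $c_1$, we have $3\le k\le d$, and so $nk\ge d/2$.

\textit{A one-dimensional estimate}: Let $\nu_u$ be the law on $\Z$ proportional to $e^{-\mu z^2/2+uz}$. By Poisson summation, the logarithm of its normalizing constant is $u^2/(2\mu)+\log\Theta(u/\mu)$ plus a constant, where
\begin{equation*}
\Theta(t)=1+2\sum_{j\ge1}e^{-(2\pi j)^2/(2\mu)}\cos(2\pi jt).
\end{equation*}
Since $\mu\le1$, termwise differentiation gives $|(\log\Theta)''|\le100e^{-19/\mu}\le\mu/2$. The variance of $\nu_u$ thus lies in $[\frac1{2\mu},\frac2\mu]$ for all $u$. The variance is the derivative of the mean with respect to $u$, and $\nu_0$ is centered. Hence $\nu_{\pm\theta}$ has mean $\pm t_0$, with $t_0\ge\theta/(2\mu)\ge\alpha/32$.

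\textit{The base potential}: On $\Z^n$, let $H(\z)=\log\cosh(\theta\sum_iz_i)$. For integer vectors,
\begin{equation*}
|H(\z)-H(\z')|\le\theta\sum_i|z_i-z_i'|\le\theta\norm{\z-\z'}^2 .
\end{equation*}
By Theorem~\ref{wells}, $H$ has an $(\alpha L/4)$-smooth extension. We make it even by averaging $H(\x)$ and $H(-\x)$. Choose disjoint blocks $I_1,\ldots,I_k$ of $n$ coordinates each, and set
\begin{equation*}
\varphi_0(\x)=\frac\mu2\norm{\x}^2-\sum_{j=1}^kH(\x_{I_j}).
\end{equation*}
Expanding each $\cosh$ shows that the lattice law $P_0$ of $\varphi_0$ is the uniform mixture of product laws $Q_s$, $s\in\{\pm1\}^k$. Under $Q_s$, the coordinates in $I_j$ have law $\nu_{s_j\theta}$, and any remaining ones have law $\nu_0$.

Define $\B{A}:\R^d\to\R^k$ by $(\B{A}\x)_j=n^{-1/2}\sum_{i\in I_j}x_i$. Its rows are orthonormal. Under $Q_s$, the mean of $\B{A}\z$ is $\B{c}_s=t_0\sqrt n\,s$, whose norm is $\rho=t_0\sqrt{nk}$. Put
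\begin{equation*}
\Delta=\frac{\alpha L\rho^2}{256}\ge\frac{\alpha^3dL}{2^{19}}\ge2k .
\end{equation*}
The mean of $\norm{\B{A}\z-\B{c}_s}^2$ under $Q_s$ is at most $4k/L$. By Markov's inequality, $\norm{\B{A}\z-\B{c}_s}>\rho/4$ has probability at most $64k/(L\rho^2)=\alpha k/(4\Delta)\le\frac12$. Therefore
\begin{equation}\label{core}
P_0\big(\norm{\B{A}\z-\B{c}_s}\le\rho/4\big)\ge2^{-k-1}.
\end{equation}

\textit{The hidden component}: Let $D$ be the $C^1$ function that equals $\Delta$ on $[0,\rho/4]$ and $0$ on $[\rho/2,\infty)$, with $D''=-\alpha L/4$ on $(\rho/4,3\rho/8)$ and $D''=\alpha L/4$ on $(3\rho/8,\rho/2)$. Since also $|D'(u)|/u\le\alpha L/4$, the radial function $D(\norm{\cdot})$ is $(\alpha L/4)$-smooth. Define
\begin{align*}
\varphi_s(\x)&=\varphi_0(\x)-D(\norm{\B{A}\x-\B{c}_s}),\\
E_s&=\{\x:\norm{\B{A}\x-\B{c}_s}\le\rho/2\}.
\end{align*}
The Hessians of $\varphi_0$ and $\varphi_s$ are within $\alpha L/2$ of $\mu\B{I}$, so these potentials belong to the class. They agree outside $E_s$. By (\ref{core}), the lattice law $P_s$ of $\varphi_s$ satisfies
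\begin{equation}\label{mass}
P_s(E_s)\ge1-2^{k+1}e^{-\Delta}\ge1-2e^{-k}\ge\tfrac34 .
\end{equation}

The density $\pi_0$ of $\varphi_0$ is even and $(L/2)$-strongly log-concave. By the Brascamp-Lieb inequality \cite{BL}, a linear functional of norm one has variance at most $2/L$ under every exponential tilt of $\pi_0$. Under $\pi_0$, it is thus centered and sub-Gaussian with variance proxy $2/L$. On $E_s$ we have $\B{c}_s^T\B{A}\x/\rho\ge\rho/2$, so $\pi_0(E_s)\le e^{-L\rho^2/16}\le e^{-2\Delta}$. The density $\pi_s$ of $\varphi_s$ therefore satisfies
\begin{equation}\label{close}
\norm{\pi_s-\pi_0}_{TV}\le e^\Delta\pi_0(E_s)\le e^{-2k}.
\end{equation}

\textit{Conclusion}: If $E_s$ and $E_{s'}$ meet, then $\norm{\B{c}_s-\B{c}_{s'}}\le\rho$, so $s$ and $s'$ differ in at most $k/4$ places. By Hoeffding's inequality, a given point lies in $E_s$ for at most a fraction $e^{-k/8}$ of all $s$. The run on $\varphi_0$ does not depend on $s$. Hence there is an $s$ for which $\mathbb P_{\varphi_0}(\mathcal H)\le(q+1)e^{-k/8}$ with $E=E_s$. Lemma~\ref{couple}, (\ref{mass}) and (\ref{close}) now give
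\begin{equation*}
\tfrac34-\tfrac14\le(q+1)e^{-k/8}+qe^{-2k}.
\end{equation*}
Thus $2q+1\ge\frac12e^{k/8}$, which proves the proposition.
\end{IEEEproof}

\section{Discussion}\label{disc}
Propositions~\ref{main} and~\ref{lower} determine how many continuous samples are needed to produce one lattice sample under a gradient Lipschitz condition. For small $L$, the worst case of the earlier bound $1/\delta_0$ is about $e^{0.157dL}$, and the optimum is about $e^{0.063dL}$. For large $L$, the logarithms of the two quantities are asymptotic to $dL/4$ and $dL/8$. Propositions~\ref{smoother} and~\ref{convex} show that bounds on higher derivatives overcome this exponential cost, while good conditioning does not.

An iteration of IMHSR is more expensive than one of IMHR, which needs only a constant number of gradient evaluations. The ratio of (\ref{new}) to (\ref{old}) is at least $e^{dL/12-1}$, so the bound on the total work is smaller once $dL$ exceeds a constant multiple of $\log(2d)$. For lattice Gaussians, the samplers of \cite{WL,Barvinok} exploit the quadratic form and can be faster than ours. This is consistent with Proposition~\ref{lower}, which concerns samplers that are correct for all smooth potentials.

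We have not found closed forms for $a(L)$ and $b(L)$ at intermediate $L$, nor the best constant in the exponent of Proposition~\ref{convex}. Densities with zeros, such as the one used for perfect security in \cite{VKT}, lie outside both our hypotheses and those of \cite[Prop.~1]{GK}.

\appendices
\section{Estimates for $a(L)$ and $b(L)$}\label{appA}
We prove Proposition~\ref{const}. Let $\psi$ be $L$-smooth and write $g=e^{-\psi}$.

\textit{Part (i)}: For $n\in\Z$, smoothness gives
\begin{align*}
\frac{g(n+u)+g(n-u)}2&\ge g(n)e^{-Lu^2/2}\cosh(u\psi'(n))\\
&\ge g(n)e^{-Lu^2/2}.
\end{align*}
This is the symmetrization used in \cite{GK}. Integrating over $|u|\le\frac12$ and summing over $n$ gives $\int g\ge c(L)\sum_ng(n)$.

In the other direction, $\psi(t)-Lt^2/2$ is concave and the exponential is convex. So for $0\le u\le1$,
\begin{equation*}
g(n+u)\le\big((1-u)g(n)+ug(n+1)\big)e^{Lu(1-u)/2}.
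\end{equation*}
Integrating and summing gives $\int g\le e^{L/8}c(L)\sum_ng(n)$. Neither inequality assumes integrability. The average of $r(\psi(\cdot+u))$ over $u\in[0,1]$ is one, so $a(L)\le1\le b(L)$. Jensen's inequality gives $c(L)\ge e^{-L/24}$.

\textit{Part (ii)}: The upper bound on $b/a$ follows from (i). The potentials $Lt^2/2$ and $L(t+\frac12)^2/2$ have the same integral, so
\begin{equation*}
\frac{b(L)}{a(L)}\ge\frac{\sum_{n\in\Z}e^{-Ln^2/2}}{2e^{-L/8}\sum_{n\ge0}e^{-Ln(n+1)/2}}\ge\frac{e^{L/8}}2 .
\end{equation*}
The first of them also shows that $b(L)\ge\sqrt{L/(2\pi)}$. This matches the upper bound $1/c(L)$ as $L\to\infty$.

\textit{Part (iii)}: Let $L\le1$ and $\psi\in\cS_L$. All implied constants below are absolute. By (\ref{mgf}), $\E_\psi|\psi'|^j=O(L^{j/2})$ for $j\le3$. Thus $g'$ and $g''=(\psi'^2-\psi'')g$ are integrable, and $\int g''=0$. That is, $\E_\psi\psi'^2=\E_\psi\psi''$.

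Let $u$ be a $1$-periodic function with $|u|\le1$ and mean $\bar u$. Then $u-\bar u$ has a primitive bounded by $2$. Integrating by parts against $g$ and against $\psi'^2g$ gives
\begin{equation}\label{avg}
\begin{split}
\E_\psi u&=\bar u+O(L^{1/2}),\\
\E_\psi[u\psi'^2]&=\bar u\,\E_\psi\psi'^2+O(L^{3/2}).
\end{split}
\end{equation}
For $\lambda\in\{0,\frac1{96}\}$, let
\begin{equation*}
q_\lambda(t)=\tfrac12B_2(\{t\})+\lambda=\tfrac12\big((\{t\}-\tfrac12)^2-\tfrac1{12}\big)+\lambda .
\end{equation*}
This function has mean $\lambda$. From (\ref{EM}) with $k=2$, from $\int g''=0$, and from (\ref{avg}),
\begin{equation}\label{expand}
r(\psi)-1=\E_\psi[q_\lambda\psi'']-\lambda\,\E_\psi\psi'^2+O(L^{3/2}).
\end{equation}
Direct integration gives $\int_0^1|q_0|=1/(18\sqrt3)$ and $\int_0^1|q_{1/96}|=1/32$. We have $|\E_\psi[q_\lambda\psi'']|\le L\,\E_\psi|q_\lambda|$. Using (\ref{avg}) and (\ref{expand}), with $\lambda=0$ for the lower bound and $\lambda=\frac1{96}$ for the upper bound,
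\begin{equation*}
-\frac L{18\sqrt3}-O(L^{3/2})\le r(\psi)-1\le\frac L{32}+O(L^{3/2}).
\end{equation*}

To attain the lower bound, take $\psi''=-L\sgn q_0$. This periodic function has mean $L(2/\sqrt3-1)>0$, so $\psi$ grows quadratically and lies in $\cS_L$. Now apply (\ref{expand}) with $\lambda=0$.

To attain the upper bound, take
\begin{equation*}
\psi''=L\big((1-\sqrt L)\sgn q_{1/96}+\sqrt L\big).
\end{equation*}
Since $\sgn q_{1/96}$ has mean zero, $\psi''$ has mean $L^{3/2}>0$, and again $\psi\in\cS_L$. By (\ref{avg}), $\E_\psi\psi'^2=\E_\psi\psi''=O(L^{3/2})$ and $\E_\psi[q_{1/96}\psi'']=L/32+O(L^{3/2})$. Substituting in (\ref{expand}) completes the proof.

\section{The Gaussian Window}\label{appB}
We prove Lemma~\ref{window}. The window shifts the range of the second derivative, and a small Gaussian convolution brings it back into $[-\ell,\ell]$.

We have $\kappa_-\le V''\le\kappa_+$, where $\kappa_-=-(1-\zeta)\ell$ and $\kappa_+=(1+\zeta)\ell$. Let $\tau=\zeta/\kappa_+$, so that
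\begin{equation*}
1+\tau\kappa_+=1+\zeta,\qquad1+\tau\kappa_-=\frac{1+\zeta^2}{1+\zeta}>0 .
\end{equation*}
Define $V_\tau$ by $e^{-V_\tau(x)}=\E\,e^{-V(x+\sqrt\tau\xi)}$, with $\xi$ standard normal. Differentiating the Gaussian kernel gives
\begin{equation*}
V_\tau''(x)=1/\tau-v_x/\tau^2,
\end{equation*}
where $v_x$ is the variance of the density with potential $V(t)+(t-x)^2/(2\tau)$.

If a potential on $\R$ has second derivative in $[A_1,A_2]$ with $A_1>0$, its density has variance in $[1/A_2,1/A_1]$. The lower bound is the Cram\'er-Rao inequality and the upper bound is the Brascamp-Lieb inequality \cite{BL}. With $A_1=\kappa_-+1/\tau$ and $A_2=\kappa_++1/\tau$, we obtain
\begin{equation*}
-\ell\,\frac{1-\zeta^2}{1+\zeta^2}=\frac{\kappa_-}{1+\tau\kappa_-}\le V_\tau''\le\frac{\kappa_+}{1+\tau\kappa_+}=\ell .
\end{equation*}
Convolution preserves the integral, so $V_\tau\in\cS_\ell$. For each integer $n$, the bound $V''\le\kappa_+$ and the symmetry of $\xi$ give
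\begin{align*}
e^{-V_\tau(n)}&\ge e^{-V(n)}\,\E\big[\cosh(\sqrt\tau\xi V'(n))e^{-\zeta\xi^2/2}\big]\\
&\ge e^{-V(n)}/\sqrt{1+\zeta}.
\end{align*}
Summing over $n$ yields $r(V)\le\sqrt{1+\zeta}\,r(V_\tau)\le\sqrt{1+\zeta}\,b(\ell)$.

\end{document}
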